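\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}

\title{Beyond Chromatic PAC-Bayes Bounds:\\
A Quadratic Law for the Effective Sample Size\\ of Graph-Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chromatic PAC-Bayes bounds count a sample of size $m$ with a given dependency graph as $m/\chi^*$ independent examples. Even on the best subgraph, this number does not exceed the independence number $\alpha$. We determine the largest power of $\alpha$ that any generalization bound, or any learning algorithm, can extract from a dependency graph: the exponent is $2$. Our main theorem constructs, for every graph and every $\eta\in(0,1]$, fair bits that are exactly independent across non-adjacent sets of vertices and yet are all equal to one with probability at least $\exp(-\alpha^{2+\eta}(\ln m)^{O(1/\eta)})$. When $\ln m=\alpha^{o(1)}$, it follows that some class of log-cardinality $\alpha^{2+o(1)}$ cannot be learned from such data, even without label noise. Conversely, explicit graphs satisfy a PAC-Bayes bound with effective sample size $\alpha^2/20$. The main tool is a signed sampling lemma, proved by a homological argument, which achieves with certainty and with consistent marginals what independent sampling achieves only with high probability.
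\end{abstract}

\section{Introduction}

\subsection{Background}
PAC-Bayes bounds \citep{mcallester} were extended to dependent data by \citet{rss}. Following \citet{janson}, they cover the dependency graph fractionally by independent sets. The sample size $m$ is then replaced by $m/\chi^*$, where $\chi^*$ is the fractional chromatic number. They observe that passing to a subgraph may help, and they ask whether a better relaxation than fractional covers could give tighter bounds of the same generality.

The best that covers and subgraphs can deliver is the independence number $\alpha$. A dependency graph, however, also guarantees the independence of large groups of variables that are dependent within each group. The question is how much this extra information can be worth.

\subsection{Contribution}
We show that it can square the effective sample size, and that it can do essentially no more. For every graph we construct a sample that is completely misleading with probability at least $e^{-K}$, where
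\begin{equation}\label{eq:K}
K\le\alpha^{2}\,(\ln m)^{O(1)}\exp\Big(O\big(\sqrt{\ln\alpha\,\ln\ln m}\big)\Big).
\end{equation}
This limits every bound that depends on the graph only, and every learner. A short argument then gives graphs whose effective sample size is of order $\alpha^2$. The exponent is thus determined. We do not know whether the subpolynomial factor in \eqref{eq:K} can be reduced to a power of $\ln m$.

\subsection{Related Results}
Bounds under graph dependence are surveyed by \citet{survey}. \citet{prw} recover Janson's inequality from a H\"older-type inequality. \citet{zhang} refines it by means of forests, and \citet{lrz} take the strength of the dependencies into account.

The usual lower bounds give one common value to all the vertices of a clique; see \citet{young} for spatial data. This construction yields as many independent examples as there are cliques in a partition of the graph. That number can be of order $m/\ln m$ when $\alpha$ is of order $\ln m$. A lower bound in terms of $\alpha$ therefore needs other processes. The closest precedent is an example of \citet{prw} on the pentagon, in which all events occur together more often than is possible for functions of independent variables. For the probability that \emph{no} event occurs, extremal processes are due to \citet{shearer}; see also \citet{ss}.

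Several of our tools are borrowed. Enclosing a set in a container determined by a few of its vertices is the method of \citet{kw}, and is close to a protocol of \citet{yannakakis}. Our potential is a relative of graph entropy \citep{cklms}. We also use multiplicative weights \citep{fs}, the binary merging scheme of \citet{bs}, and the monotonicity argument of \citet{topkis}. Signed measures with consistent marginals are familiar in the study of no-signalling systems \citep{ab}. The proof of our sampling lemma starts from the connectivity of matching complexes, as in \citet{ah}.

\subsection{Organization of the Paper}
Section~\ref{sec:chromatic} fixes the setting. Section~\ref{sec:law} states the two sides of the quadratic law and proves the main one. Section~\ref{sec:appl} proves the other and draws the consequences for learning. Three technical lemmas are proved in the appendix.

\section{Chromatic PAC-Bayes Bound}\label{sec:chromatic}
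Let $\Gamma=(V,E)$ be a graph on $V=[m]$, with $m\ge3$. For $U\subseteq V$, $\alpha(U)$ is the size of a largest independent subset of $U$, and $\alpha=\alpha(V)$. Two sets of vertices are \emph{separated} if they are disjoint and no edge joins them. A set is \emph{disconnected} if it is the union of two nonempty separated sets.

\begin{definition}[Graph Dependence]\label{def:dep}
A family $(Z_v)_{v\in V}$ is $\Gamma$-dependent if $(Z_v)_{v\in A}$ and $(Z_v)_{v\in B}$ are independent whenever $A$ and $B$ are separated. A random set $R\subseteq V$ is $\Gamma$-dependent if its indicators are.
\end{definition}

This is the standard strong definition \citep{survey}. It implies that the families indexed by pairwise separated sets are mutually independent.

The examples $Z_v=(X_v,Y_v)$ share a distribution $D$, and the loss is the $0$-$1$ loss. For a distribution $Q$ on a class $\mathcal H$, we write $\hat e_Q$ and $e_Q$ for the empirical and true errors of the Gibbs classifier, and $\kl$ for the divergence between Bernoulli distributions.

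\begin{theorem}[\citealp{rss}]\label{th:rss}
Let $N=m/\chi^*(\Gamma)$. For every $\Gamma$-dependent sample, prior $P$ and $\delta\in(0,1]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:pb}
\forall Q,\quad\kl(\hat e_Q\|e_Q)\le\frac1N\Big[\KL(Q\|P)+\ln\frac{N+1}{\delta}\Big].
\end{equation}
\end{theorem}

Applied to the subsample indexed by $U$, the theorem gives $N=|U|/\chi^*(\Gamma[U])\le\alpha$, with equality when $U$ is a largest independent set.

\section{The Quadratic Law}\label{sec:law}

\subsection{Main Results}
For a sufficiently large absolute constant $C_0$, let
\[
K(\Gamma):=\min_{0<\eta\le1}\ \alpha^{2+\eta}(\ln m)^{C_0/\eta}.
\]
The choice $\eta=\min\{1,\sqrt{\ln\ln m/\ln\alpha}\}$ gives \eqref{eq:K}.

\begin{theorem}[Universal Quadratic Limit]\label{th:main}
For every graph $\Gamma$ there is a $\Gamma$-dependent random set $R$ such that $\Prob(v\in R)=1/2$ for all $v\in V$ and
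\[
\Prob(R=V)\ge e^{-K(\Gamma)}.
\]
\end{theorem}
\begin{proof}See Sections~\ref{sec:proof} and~\ref{sec:split}.\end{proof}

\begin{theorem}[Quadratic PAC-Bayes Bound]\label{th:example}
For every $k\ge2$ there is a graph $\Gamma_k$ with $k^3$ vertices and $k\le\alpha\le2k$ such that, for every $\Gamma_k$-dependent sample, prior $P$ and $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
\forall Q,\quad(e_Q-\hat e_Q)^2\le\frac5{k^2}\Big[\KL(Q\|P)+\ln\frac{\sqrt2}{\delta}\Big].
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:example}.\end{proof}

Two features of Theorem~\ref{th:main} deserve notice.
\begin{itemize}
\item \emph{Independence is exact.} The theorem therefore also applies to every weaker notion of dependency graph, including approximate ones.
\item \emph{The graph is arbitrary.} No assumption is made on degrees or symmetry, and $m$ enters only through its logarithm.
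\end{itemize}

\subsection{On the Role of Exact Cancellation}
We build $R$ like the union of a Poisson family of subsets of $V$, except that some intensities are negative. Such a union is $\Gamma$-dependent if, for each disconnected $S$, the intensities of the sets containing $S$ sum to zero. We give $V$ a positive intensity and cancel it with unions of smaller sets. To keep probabilities nonnegative, these smaller sets need positive intensities of their own, which must be cancelled in turn.

If $e^{L}$ sets occur altogether, each of up to $\alpha$ separated pieces pays about $L$, and the exponent is about $\alpha L$. We must therefore keep $L$ close to $\alpha$ through a recursion that can be $\alpha$ steps deep. So the number of bits spent in a step has to be proportional to the progress made in it.

The hard case is a set $S$ with one huge component and some tiny ones. Exploring the huge component costs about $\alpha$ bits and may bring almost no progress. We explore the tiny components instead, and combine the explorations by inclusion--exclusion. For the cancellation to be exact, the exploration of one component must not influence that of another. For the progress to add up, the explorations must not duplicate each other. Signed sampling reconciles the two requirements.

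\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}
Put $\lambda=\ln m>1$ and $h=\lceil\log_2m\rceil+1$. We write $a\lesssim b$ if $a\le\lambda^Cb$ for an absolute constant $C$. In particular, $C$ never depends on the parameters $\eta,\theta,\varepsilon$ below. Let $N[U]$ be the closed neighborhood of $U$. For a nonnegative vector $z$ on $V$, let $z(U)=\sum_{u\in U}z(u)$, $|z|=z(V)$ and $Mz(u)=z(N[u])$. The matrix $M$ is symmetric.

Let $\STAB(U)$ be the convex hull of the indicators of the independent subsets of $U$. Define
\[
\psi(z)=\sum_vz(v)\big(1+\lambda-\ln z(v)\big),\qquad\Psi(U)=\max_{z\in\STAB(U)}\psi(z),
\]
and let $x^U$ be the unique maximizer. The potential $\Psi$ is monotone.

\begin{lemma}[Potential]\label{lem:pot}
For all $U,Y\subseteq V$:
\begin{itemize}
\item[(a)] $\lambda\alpha(U)\le\Psi(U)\le3\lambda\alpha(U)$ and $\alpha(U)/2\le|x^U|\le\alpha(U)$;
\item[(b)] $\Psi(U\setminus Y)\le\Psi(U)-x^U(Y)$;
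\item[(c)] $x^U(N[J])\ge|J|/2$ for every independent $J\subseteq U$;
\item[(d)] if $Y\cap U=\emptyset$ and $Mx^U\le\varepsilon\le1$ on $Y$, then $\Psi(U\cup Y)\ge\Psi(U)+(1-\varepsilon)\Psi(Y)$.
\end{itemize}
\end{lemma}

The proof is in the appendix. The next proposition is one step of the recursion.

\begin{proposition}[Splitting]\label{prop:split}
There is $\Lambda=\lambda^{C_1}\ge2$, with $C_1$ absolute, such that the following holds. Let $\eta\in(0,1]$ and
\begin{equation}\label{eq:param}
\theta=\tfrac18(4\Lambda^2)^{-1/\eta},\qquad\varepsilon=\eta\theta/3.
\end{equation}
Every nonempty $T\subseteq V$ has a finite list of \emph{terms}. A term $t$ consists of a real coefficient $c_t$, an integer size $n_t\ge1$, and a nonempty family $\mathcal P_t$ of at most $6n_t$ disjoint nonempty subsets of $T$, its \emph{parts}, whose union we denote by $W_t$. They satisfy:
\begin{itemize}
\item[(i)] $\ind_{S\subseteq T}+\sum_tc_t\ind_{S\subseteq W_t}=0$ for every disconnected $S\subseteq V$;
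\item[(ii)] $\sum_{U\in\mathcal P_t}\Psi(U)^{1+\eta}\le\Psi(T)^{1+\eta}-\varepsilon^2n_t\Psi(T)^\eta$;
\item[(iii)] $\sum_{t:\,n_t=n}|c_t|\le\exp(\Lambda n\Psi(T)/\varepsilon)$ for every $n$;
\item[(iv)] the parts of the terms of $T$ have a prefix-free binary code in which $U$ has length at most $\Lambda\varepsilon^{-2}(\Psi(T)-\Psi(U))$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}, given Proposition~\ref{prop:split}]
Let $\mathcal T$ be the smallest family that contains $V$ and all parts of the terms of its members. Put $L=\Lambda\varepsilon^{-2}\Psi(V)$, so that $L\ge100$. Concatenating the codewords of (iv) along a chain that starts at $V$ gives a word of length at most $L$. Hence $|\mathcal T|\le2^{L+1}$.

For $T\in\mathcal T$ and each term $t$ of $T$, let
\[
\nu_T=\exp\big(-10L\varepsilon^{-2}\Psi(T)^{1+\eta}\big),\qquad p_T=1-e^{-\nu_T}\ge\nu_T/2,\qquad\beta_t=c_t\nu_T.
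\]
From now on $t$ ranges over the terms of all members of $\mathcal T$. By (ii), $|\beta_t|\le|c_t|e^{-10Ln_t}\prod_{U\in\mathcal P_t}\nu_U$. With (iii) this gives $|\beta_t|\le1$, so $|e^{\beta_t}-1|\le2|\beta_t|$, and
\begin{equation}\label{eq:small}
\sum_t\frac{2|\beta_t|}{\prod_{U\in\mathcal P_t}p_U}\le2^{L+1}\sum_{n\ge1}2^{6n+1}e^{-9Ln}\le\frac14 .
\end{equation}

\emph{A probability distribution.} In commuting variables $\xi_U$ with $\xi_U^2=\xi_U$, expand
\[
\Pi=\prod_{U\in\mathcal T}(1-p_U+p_U\xi_U)\ \prod_t\Big(e^{-\beta_t}+(1-e^{-\beta_t})\prod_{U\in\mathcal P_t}\xi_U\Big)
=\sum_{\mathcal F\subseteq\mathcal T}q(\mathcal F)\prod_{U\in\mathcal F}\xi_U .
\]
The coefficients $q(\mathcal F)$ sum to one. Moreover,
\[
q(\mathcal F)=e^{-\sum_t\beta_t}\prod_{U\in\mathcal F}p_U\prod_{U\notin\mathcal F}(1-p_U)\ \sum_{\mathcal G}\frac{\prod_{t\in\mathcal G}(e^{\beta_t}-1)}{\prod_{U\in\bigcup_{t\in\mathcal G}\mathcal P_t}p_U},
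\]
where $\mathcal G$ ranges over the sets of terms all of whose parts lie in $\mathcal F$. The empty set contributes $1$ to the last sum. By \eqref{eq:small}, the others contribute at most $e^{1/4}-1$ in absolute value. So $q$ is a probability distribution. Draw $\mathcal F$ from $q$ and let $R_0$ be the union of its members.

\emph{Independence.} Define a signed measure on the subsets of $V$ by $\zeta=\sum_T\nu_T\delta_T+\sum_t\beta_t\delta_{W_t}$. Substituting $\xi_U=\ind_{U\cap S=\emptyset}$ in $\Pi$ gives
\[
\Prob(R_0\cap S=\emptyset)=\exp\big(-\zeta\{W:W\cap S\ne\emptyset\}\big).
\]
By (i), $\zeta\{W:W\supseteq S\}=0$ for disconnected $S$. If $A$ and $B$ are separated, inclusion--exclusion gives
\[
\zeta\{W:W\text{ meets both }A\text{ and }B\}=\sum_{\emptyset\ne A'\subseteq A}\ \sum_{\emptyset\ne B'\subseteq B}(-1)^{|A'|+|B'|}\zeta\{W:W\supseteq A'\cup B'\}=0.
\]
Thus the probability of avoiding $A\cup B$ factorizes. The same holds for all subsets of $A$ and of $B$, so $R_0\cap A$ and $R_0\cap B$ are independent.

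\emph{Marginals and the full set.} We have $\Prob(v\in R_0)\le\sum_T\nu_T+\sum_t|\beta_t|\le1/2$. Add each vertex independently, with the probability that raises its marginal to $1/2$, and call the result $R$. It is $\Gamma$-dependent. By (ii), $V$ is not a part of any term, so
\[
\Prob(R=V)\ge\Prob(V\in\mathcal F)=p_V\ge\tfrac12\exp\big(-10\Lambda\varepsilon^{-4}\Psi(V)^{2+\eta}\big).
\]
Finally, $\Psi(V)\le3\lambda\alpha$ and $1/\varepsilon\le\lambda^{O(1/\eta)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:split}}\label{sec:split}
Fix $T$. We work in the graph induced on $T$ and write $\Psi=\Psi(T)$ and $x=x^T$. Until the last step, $\theta$ and $\varepsilon$ are arbitrary numbers in $(0,1/5]$.

We examine a nonempty set $S\subseteq T$ by \emph{queries}. A query on $C\subseteq T$ returns the least element of $S\cap C$, or reports that there is none. The sets consistent with a given list of queries and answers form a \emph{cell} $\{S:O\subseteq S\subseteq T'\}$. Here $O$ is the set of returned vertices, and $T\setminus T'$ is the set of vertices that the answers exclude. The indicator of the cell is
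\begin{equation}\label{eq:cell}
\sum_{Y\subseteq O}(-1)^{|Y|}\ind_{S\subseteq T'\setminus Y}.
\end{equation}
The terms will come from two procedures, a global search and a local exploration.

\paragraph{Step 1: the global search.}
Start with $f=\{\min S\}$. Given $f$, let $B=T\setminus N[f]$ and query the set $\{u\in N[f]:Mx^B(u)>\varepsilon\}$. If a vertex is returned, add it to $f$ and repeat. Otherwise stop, and let $A=\{u\in N[f]:Mx^B(u)\le\varepsilon\}$.

The set $f$ is connected. The final cell is determined by the ordered list $f$, and it has $T'\subseteq A\cup B$. Lemma~\ref{lem:pot}(b)--(d) gives
\begin{equation}\label{eq:global}
\varepsilon|f|\le\Psi-\Psi(B),\qquad\Psi(B)+(1-\varepsilon)\Psi(A)\le\Psi.
\end{equation}
Call the cell \emph{good} if $\Psi(B)\ge\theta\Psi$, and let $p_{\rm glob}(S)$ be one minus the sum of the indicators of the good cells.

Call a set \emph{small} if it lies in $T\setminus N[f]$ for some $f$ with $|f|\le\Psi/\varepsilon$ and $\Psi(T\setminus N[f])<\theta\Psi$. All components of $S$ except the one containing $f$ lie in $B$. Hence
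\begin{equation}\label{eq:dichotomy}
\text{if $S$ is disconnected, then $p_{\rm glob}(S)=0$ or $S$ has a small component.}
\end{equation}

\paragraph{Step 2: reading a set.}
We enclose a set $X$ in a container $U$ and find a distribution on $X$ that imitates $x^U$.

\begin{lemma}[Reading]\label{lem:read}
There is a deterministic procedure that makes $\lesssim\Psi/\varepsilon$ queries to a nonempty $X\subseteq T$ and returns a set $U\subseteq T$ and a probability distribution $\pi$ on $X$. The answers exclude all of $T\setminus U$, and:
\begin{itemize}
\item[(a)] if $z\ge0$, $b>0$, $|z|\le2^{25}b\,\alpha(T)$ and $\pi^\top Mz\le b$, then $x^U\{Mz\ge128b\}\le|x^U|/4$;
\item[(b)] if $X$ is small, then $\Psi(U)\le8\theta\Psi$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\rho=\lceil100\lambda\rceil$. Let $\mathcal E$ consist of $T$, the sets $N[f]$ with $|f|\le\Psi/\varepsilon$, and, for each list of at most $2^{20}\rho\,\alpha(T)$ vertices, the set of $u$ such that $N[u]$ contains at least $3\rho/2$ entries of the list. Then $|\mathcal E|\ge2$ and $\ln|\mathcal E|\lesssim\Psi/\varepsilon$.

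If $|z|\le2^{19}\alpha(T)$, some $H\in\mathcal E$ satisfies
\begin{equation}\label{eq:sandwich}
\{Mz\ge2\}\subseteq H\subseteq\{Mz>1\}.
\end{equation}
To see this, list each $v$ an independent Poisson number of times, with mean $\rho z(v)$. By Chernoff's bound, a given vertex violates \eqref{eq:sandwich} with probability at most $e^{-\rho/16}$. By Markov's inequality, the list is short enough with probability at least $1/2$.

Start with $U=T$. An \emph{attempt} gives weight one to each $H\in\mathcal E$ with $x^U(H)\ge|x^U|/4$, and runs for $r=\lceil32\ln|\mathcal E|\rceil$ rounds. In a round, let $C$ be the set of $u\in U$ such that the sets containing $u$ carry at least $1/8$ of the total weight. By averaging, $x^U(C)\ge|x^U|/8$. Query $C$. If $X\cap C=\emptyset$, replace $U$ by $U\setminus C$ and start a new attempt. Otherwise halve the weights of the sets that contain the returned vertex.

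By Lemma~\ref{lem:pot}(a),(b), a failed attempt multiplies $\Psi(U)$ by at most $1-1/(48\lambda)$. Since $U\supseteq X$ stays nonempty, there are $O(\lambda^2)$ attempts. Let $\pi$ be the empirical distribution of the $r$ vertices returned in the successful one. For each weighted $H$ we have $2^{-r\pi(H)}\le|\mathcal E|e^{-r/16}$, so $\pi(H)\ge1/32$. In other words,
\begin{equation}\label{eq:transfer}
H\in\mathcal E,\ \ \pi(H)<1/32\quad\Longrightarrow\quad x^U(H)<|x^U|/4.
\end{equation}

For (a), apply \eqref{eq:sandwich} to $z/(64b)$. Markov's inequality gives $\pi(H)\le1/64$, and \eqref{eq:transfer} applies. For (b), let $B=T\setminus N[f]$ witness that $X$ is small. Applying \eqref{eq:transfer} to $N[f]$ gives $\frac38\alpha(U)\le x^U(B)\le\alpha(B)\le\theta\Psi/\lambda$.
\end{proof}

The \emph{mass} of a reading $(U,\pi)$ is $s=\alpha(U)$. The next lemma says that readings which interact little have joint neighborhoods as large as their masses. Let $c_0=2^{-28}$.

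\begin{lemma}[Expansion]\label{lem:hall}
Let $(U_j,\pi_j)$ be a finite sequence of readings with masses $s_j$. Suppose that $\sum_{i<j}s_iM\pi_i\le1$ on $\supp\pi_j$ for every $j$. Then, for all integers $0\le t_j\le s_j$,
\[
\sum_{b\in T}x(b)\min\Big\{1,\sum_jt_jM\pi_j(b)\Big\}\ge c_0\sum_jt_j .
\]
\end{lemma}

We shall need to realize this expansion with few vertices. Consider a finite set of \emph{tokens}, each token $i$ carrying a probability distribution $\pi_i$ on $T$. A set $I$ of tokens is \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{b\in T}x(b)\min\Big\{1,\sum_{i\in B}M\pi_i(b)\Big\}\ge\frac{c_0}{h}|B|\qquad\text{for all }B\subseteq I.
\end{equation}

\begin{lemma}[Signed Sampling]\label{lem:design}
There are signed measures $\gamma_I$ on $\prod_{i\in I}\supp\pi_i$, one for each admissible $I$, such that:
\begin{itemize}
\item[(a)] $\gamma_\emptyset=1$, and the marginal of $\gamma_I$ on $J\subseteq I$ is $\gamma_J$;
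\item[(b)] every tuple $(u_i)$ with nonzero weight satisfies $x(N[\{u_i:i\in I\}])\gtrsim|I|$;
\item[(c)] $\ln\|\gamma_I\|_1=O(|I|^2\ln(|I|+1))$.
\end{itemize}
\end{lemma}

Both lemmas are proved in the appendix. We apply the second one once and for all, taking as tokens the pairs $(\pi,a)$, where $\pi$ is a possible output of a reading and $a\in[m]$.

\paragraph{Step 3: the local exploration.}
A \emph{seed} of $S$ is a vertex $v\in S$ that is the least element of $S\cap N[v]$. The seeds form an independent set, and every component of $S$ contains one. Let $I$ be a set of seeds.

The exploration from $I$ creates \emph{hubs}, which are vertices of $S$. A new hub \emph{claims} the vertices of its closed neighborhood that are not yet claimed. The first hubs are the members of $I$, in increasing order, and the claim of each is an \emph{open region}. Phase $k=0,1,2,\dots$ proceeds as follows.
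\begin{enumerate}
\item Query every open region. Discard those that miss $S$, and sort the others by their least element of $S$. Set $G=\emptyset$.
\item Take the regions $Z$ in turn, and query $Z\cap N[G]$.
\begin{itemize}
\item If there is no answer, read $S\cap Z$ by Lemma~\ref{lem:read}. The region becomes a \emph{block} $j$, with container $U_j$, distribution $\pi_j$ and mass $s_j$. Enlarge $G$ as described below.
\item If $u$ is returned, the least vertex of $G\cap N[u]$ lies in a block of this phase. That block \emph{absorbs} $Z$, and $Z$ is not read.
\end{itemize}
\item Each block $j$ of this phase with $s_j\ge2^k$ issues the tokens $(\pi_j,1),\dots,(\pi_j,s_j)$. Choose vertices for all these tokens jointly, with the signed weights of Lemma~\ref{lem:design}. They become hubs, in the order of the blocks.
\item Each block of this phase that absorbed a region or issued tokens creates one open region for the next phase. It is the union of the regions it absorbed and the claims of its new hubs.
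\end{enumerate}

It remains to say how $G$ is enlarged. Two blocks $i,j$ of the current phase are \emph{linked} if $\pi_i^\top M\pi_j>0$. The connected components of this relation are \emph{clusters}. Each cluster is kept partitioned into \emph{batches} whose cardinalities are distinct powers of two. A new block forms a batch by itself and is pooled with the batches of the clusters it links to. Batches of equal cardinality are then merged in pairs until all cardinalities differ.

Whenever a batch is formed, let $w=\sum s_j\pi_j$ over its blocks. Add to $G$ a subset of $\supp w$, of size $\lesssim|w|$, whose neighborhood contains $\{Mw\ge1/h\}$. Such a set exists: $\lceil h\lambda|w|\rceil+1$ independent draws from $w/|w|$ succeed with positive probability. All these choices follow fixed rules that depend only on the blocks concerned.

A \emph{run} is an execution with given choices in item 3. Its weight is the product of the weights of these choices. Let $t_k$ be the number of tokens issued in phase $k$, and let $\tau=|I|+\sum_kt_k$.

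\begin{lemma}[Cost of a Run]\label{lem:run}
The tokens issued in a phase form an admissible set, so the exploration is well defined. It ends after $O(\lambda)$ phases and has at most $4\tau$ open regions in total. If $T_0$ is the set of unclaimed vertices at the end, then
\[
\tau\lesssim\alpha(T),\qquad\sum_j\Psi(U_j)\lesssim\tau,\qquad\Psi-\Psi(T_0)\gtrsim\tau,
\]
and the sets $G$ of all phases have total size $\lesssim\tau$.
\end{lemma}
\begin{proof}
Fix a phase. A cluster has at most $h$ batches. When block $j$ is read, $\supp\pi_j$ misses $N[G]$. Therefore each cluster existing at that time satisfies $\sum_is_iM\pi_i\le1$ on $\supp\pi_j$, where the sum is over the blocks of the cluster.

Declare $j$ in conflict with all the blocks of the clusters it links to, except those of one cluster of largest cardinality. Each time a block comes into conflict with a later block, its cluster at least doubles. This happens at most $\log_2m$ times. Coloring greedily in reverse order splits the blocks into $h$ classes without conflicts.

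Within a class, the earlier blocks linked to $j$ all belonged to a single cluster when $j$ was read. For the unlinked ones, $M\pi_i$ vanishes on $\supp\pi_j$. So each class satisfies the hypothesis of Lemma~\ref{lem:hall}. Any set $B$ of issued tokens has at least $|B|/h$ members in one class, which proves \eqref{eq:adm}.

In particular $t_k\le h\alpha(T)/c_0$. Also $t_k=0$ once $2^k>\alpha(T)$, so $\tau\lesssim\alpha(T)$. Let $o_k$ be the number of open regions at the start of phase $k$. At most $o_k/2$ blocks absorb a region, and at most $2^{-k}t_k$ issue tokens. Hence $o_{k+1}\le o_k/2+2^{-k}t_k$, and by induction $2^ko_k\le2\tau$. This bounds the numbers of phases and of regions.

The blocks of phase $k$ have total mass at most $t_k+2^ko_k\le3\tau$, so $\sum_j\Psi(U_j)\lesssim\tau$. A block belongs to at most $h$ batches over time, which gives the bound on the sets $G$. Finally, Lemma~\ref{lem:pot}(b),(c) and Lemma~\ref{lem:design}(b) give
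\[
\Psi-\Psi(T_0)\ge x(T\setminus T_0)\gtrsim\max\{|I|,\max_kt_k\}\gtrsim\tau.\qedhere
\]
\end{proof}

A run is \emph{accepted} if $\Psi(U_j)\le8\theta\Psi$ for all its blocks. Let $a_I(S)$ be the total weight of the accepted runs from $I$, so that $a_\emptyset(S)=1$. Define
\[
p_{\rm loc}(S)=\sum_{I\text{ a set of seeds of }S}(-1)^{|I|}a_I(S).
\]

\begin{lemma}[Cancellation]\label{lem:cancel}
If $S$ has a small component, then $p_{\rm loc}(S)=0$.
\end{lemma}
\begin{proof}
By induction, every region meets at most one component of $S$. Indeed, the vertices of $S$ claimed by a hub lie in the component of that hub. Likewise, an absorbed region contains a vertex of $S$ adjacent to a vertex of $S$ in the absorbing block. Linked blocks also meet the same component.

Let $A$ be a small component and $B=S\setminus A$. Hubs and vertices of $G$ that lie in $A$ have no neighbor in $B$. A reading depends only on the set that is read. Consequently, the traces on $B$ of the regions, their relative order, their readings and absorptions, and the tokens they issue depend only on $B$, on $I\cap B$, and on the vertices previously chosen for tokens issued in $B$. The same holds for $A$.

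By Lemma~\ref{lem:read}(b), blocks that meet $A$ never cause rejection. Fix the choices made in $B$ in all phases. Sum the weights over the choices made in $A$, from the last phase back to the first. By Lemma~\ref{lem:design}(a), each summation replaces the weight of a phase by the weight of its tokens in $B$ alone. So $a_I(S)$ depends on $I$ only through $I\cap B$. Since $A$ contains a seed, the alternating sum over $I\cap A$ vanishes.
\end{proof}

\paragraph{Step 4: the terms.}
By \eqref{eq:dichotomy} and Lemma~\ref{lem:cancel}, the product $p_{\rm glob}\,p_{\rm loc}$ vanishes on all disconnected $S\subseteq T$.

The condition that $v$ is a seed is the answer to a query on $N[v]$. Thus $p_{\rm loc}-1$ is a linear combination of indicators of cells, one for each transcript of an accepted run with $I\ne\emptyset$. Expand all cells by \eqref{eq:cell} and multiply out. We obtain the constant $1$ plus terms $c\,\ind_{S\subseteq W}$, where $W=W_{\rm glob}\cap W_{\rm loc}$.

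The set $W_{\rm glob}$ comes from a good cell with list $f$, or else it is $T$ and we put $f=\emptyset$. The set $W_{\rm loc}$ comes from an accepted run, or else it is $T$ and we put $\tau=0$ and $T_0=T$. The size of the term is $n=|f|+\tau\ge1$. Terms with $W=\emptyset$ are dropped. This proves (i), which is trivial for $S\not\subseteq T$.

Discarded regions miss $W$, so $W$ is the disjoint union of $W\cap T_0$ and of the sets $W\cap Z_j$, where $Z_j$ is the region of block $j$. The sets $W\cap Z_j\subseteq U_j$ are the \emph{minor} parts. There is one \emph{major} part $W\cap T_0$, or else there are two, $W\cap T_0\cap A$ and $W\cap T_0\cap B$, with $A,B$ from the global search. The choice is made below. Empty parts are omitted, and at most $4\tau+2\le6n$ parts remain.

\emph{Descriptions.} All queries of the exploration lie in the claimed set, so $W_{\rm loc}\supseteq T_0$. A major part is therefore determined by the hubs, the list $f$, a subset of $f$, and two more bits. This takes $\lesssim n$ bits.

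The \emph{skeleton} of a run lists the hubs with the blocks that chose them, the successive additions to $G$, and the answers to the queries made outside readings. By Lemma~\ref{lem:run} it has $\lesssim\tau$ bits. It determines all the regions and all those queries. The reading of a block involves its own region only. So a minor part is determined by the skeleton, the answers of \emph{one} reading, the list $f$, and the information of which of the listed vertices were removed in \eqref{eq:cell}. This takes $\lesssim\Psi/\varepsilon$ bits.

A whole term involves at most $4\tau$ readings, so it is determined by $\lesssim n\Psi/\varepsilon$ bits. By Lemma~\ref{lem:design}(c), $\ln|c|\lesssim\tau^2\lesssim n\Psi$.

None of the implied constants depends on $\theta$ or $\varepsilon$. We now fix $\Lambda=\lambda^{C_1}$ large enough to dominate all of them, with room for constant factors, and define $\theta,\varepsilon$ by \eqref{eq:param}. Then (iii) holds.

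\emph{Progress.} By Lemma~\ref{lem:run} and acceptance,
\begin{equation}\label{eq:locgain}
\Psi(T_0)^{1+\eta}\le\Psi^\eta\Big(\Psi-\frac\tau\Lambda\Big),\qquad
\sum_j\Psi(U_j)^{1+\eta}\le(8\theta\Psi)^\eta\Lambda\tau=\Psi^\eta\frac{\tau}{4\Lambda}.
\end{equation}
For a good cell put $b=\Psi(B)/\Psi\ge\theta$. The inequality $y^\eta\le1-\eta(1-y)$ gives $b^{1+\eta}+(1-b)^{1+\eta}\le1-2\eta b(1-b)$. Also $(1-\varepsilon)^{-2}\le1+3\varepsilon$. With \eqref{eq:global} and $\eta\theta=3\varepsilon$, we obtain
\begin{equation}\label{eq:globgain}
\Psi(A)^{1+\eta}+\Psi(B)^{1+\eta}\le\Psi^{1+\eta}\big(1-3\varepsilon(1-b)\big)\le\Psi^\eta\big(\Psi-3\varepsilon^2|f|\big).
\end{equation}
Use one major part if $\tau/\Lambda\ge3\varepsilon^2|f|$, and two otherwise. By \eqref{eq:locgain} and \eqref{eq:globgain}, the left side of (ii) is at most $\Psi^\eta(\Psi-g)$, where
\[
g=\tfrac34\max\{\tau/\Lambda,\,3\varepsilon^2|f|\}\ge\tfrac38\big(\tau/\Lambda+3\varepsilon^2|f|\big)\ge\varepsilon^2n .
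\]
The last step uses $3\varepsilon^2\le1/\Lambda$. This proves (ii).

It follows from (ii) that every part $U$ has $\Psi-\Psi(U)\ge\varepsilon^2n/2$. A minor part has $\Psi-\Psi(U)\ge\Psi/2$. In both cases the description given above has length $\lesssim\varepsilon^{-2}(\Psi-\Psi(U))$. Making the descriptions prefix-free costs a constant factor, which proves (iv).\hfill$\square$

\section{Applications}\label{sec:appl}

\subsection{A Limit on PAC-Bayes Bounds}
\begin{corollary}
If \eqref{eq:pb} holds with some number $N>0$ for all $\Gamma$-dependent samples, priors and confidence levels, then $N\le3(K(\Gamma)+2)$.
\end{corollary}
\begin{proof}
Take $R$ from Theorem~\ref{th:main}. Let $Y_v=+1$ exactly when $v\in R$, and let the class consist of the constant classifier $+1$. Its true error is $1/2$, and its empirical error is $0$ with probability at least $e^{-K}$, where $K=K(\Gamma)$. With $\delta=e^{-K-1}$, \eqref{eq:pb} forces $N\ln2\le\ln(N+1)+K+1$. Conclude with $\ln(N+1)\le N/4+1$.
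\end{proof}

For instance, almost every graph on $m$ vertices has $\alpha=O(\ln m)$. On such a graph, no argument can give an effective sample size beyond a power of $\ln m$.

\subsection{Graphs That Attain the Limit}\label{sec:example}
\begin{proof}[Proof of Theorem~\ref{th:example}]
The vertices are the triples $(j,a,b)\in[k]^3$, and we call $j$ the layer. Within a layer, $(j,a,b)$ and $(j,a',b')$ are adjacent if $a\ne a'$. For $j\ne j'$, $(j,a,b)$ and $(j',a',b')$ are adjacent if exactly one of $a=a'$ and $b=b'$ holds.

\emph{The independence number.} The sets $\{(j,a,b):b\in[k]\}$ are independent, so $\alpha\ge k$. Consider any independent set. Distinct pairs $(a,b)$ occurring in it have distinct values of $b$. So at most $k$ of its vertices have a pair that occurs only once. A vertex whose pair also occurs in another layer is alone in its own layer, so there are at most $k$ of these too. Hence $\alpha\le2k$.

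\emph{Concentration.} Fix a classifier. Let $\ell_v$ be its loss on $Z_v$ minus its true error. Let $\bar\ell_j$ be the average of $\ell_v$ over layer $j$, and $\bar\ell$ the overall average. For a uniform permutation $\sigma$ of $[k]$, put $L_j(\sigma)=\frac1k\sum_a\ell_{(j,a,\sigma(a))}$.

Condition on the sample and reveal $\sigma$ one value at a time. A transposition changes $L_j$ by at most $2/k$, so each martingale increment lies in an interval of that length. Hoeffding's lemma gives $\E_\sigma e^{sL_j}\le e^{s\bar\ell_j+s^2/(2k)}$. Layer $j$ is a union of $k$ independent sets of size $k$, so convexity gives $\E e^{s\bar\ell_j}\le e^{s^2/(8k)}$.

For fixed $\sigma$, the sets $\{(j,a,\sigma(a)):a\in[k]\}$ are pairwise separated, so the $L_j(\sigma)$ are independent. Since $\bar\ell=\E_\sigma\frac1k\sum_jL_j(\sigma)$, the inequalities of H\"older and Jensen give
\begin{equation}\label{eq:mgf}
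\ln\E e^{s\bar\ell}\le\sum_j\E_\sigma\ln\E e^{sL_j/k}\le\sum_j\ln\E\,\E_\sigma e^{sL_j/k}\le\frac{5s^2}{8k^2}.
\end{equation}
Let $N=k^2/5$ and let $g$ be a standard Gaussian variable. Then $\E e^{N\bar\ell^2}=\E e^{\sqrt{2N}g\bar\ell}\le\E e^{g^2/4}=\sqrt2$. Average over the prior and apply Markov's inequality. The theorem follows from $N(e_Q-\hat e_Q)^2\le\E_QN\bar\ell^2\le\KL(Q\|P)+\ln\E_Pe^{N\bar\ell^2}$.
\end{proof}

\subsection{What Can Be Learned from a Dependency Graph}
The limit also applies to algorithms. Say that a finite class is \emph{learnable on $\Gamma$} if some learner has expected error at most $2/5$ on every $\Gamma$-dependent sample whose marginal $D$ is realizable by the class. The learner may know $\Gamma$ and may be randomized and improper. Let $d(\Gamma)$ be the supremum of the $d$ such that every class with $\ln|\mathcal H|\le d$ is learnable on $\Gamma$.

\begin{theorem}[Quadratic Law for Learning]
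Every graph satisfies $d(\Gamma)\le K(\Gamma)+5$, and $d(\Gamma_k)\ge\alpha(\Gamma_k)^2/64$. In particular, $d(\Gamma)\le\alpha^{2+o(1)}$ whenever $\alpha\to\infty$ and $\ln m=\alpha^{o(1)}$, and the exponent $2$ cannot be lowered.
\end{theorem}
\begin{proof}
By \eqref{eq:mgf} and the sub-Gaussian maximal inequality, a consistent learner on $\Gamma_k$ has expected error at most $\sqrt{5\ln|\mathcal H|/(2k^2)}$. This is at most $2/5$ when $\ln|\mathcal H|\le k^2/16$.

For the upper bound, let $n=\lceil100e^{K(\Gamma)}\rceil$ and let $\mathcal H$ be the coordinate functions on $\{-1,+1\}^n$. Draw a target $i^*$ uniformly, independent fair labels $Y_v$, and independent copies $R_i$, $i\ne i^*$, of the set in Theorem~\ref{th:main}. Put $R_{i^*}=V$. Let the $i$th coordinate of $X_v$ be $Y_v$ if $v\in R_i$, and $-Y_v$ otherwise. Given $i^*$, the sample is $\Gamma$-dependent, each $X_v$ is uniform, and $Y_v$ is its coordinate $i^*$.

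The data reveal the sets $R_i$. All candidates in $\mathcal C=\{i:R_i=V\}$ have the same likelihood, so the posterior of $i^*$ is uniform on $\mathcal C$. The coordinate functions are orthonormal. By Bessel's inequality, any classifier has posterior expected error at least $\frac12-\frac12|\mathcal C|^{-1/2}$. Finally, $|\mathcal C|-1$ is binomial, so $\E|\mathcal C|^{-1}\le1/(n\Prob(R=V))\le1/100$. Every learner thus has expected error at least $0.45$ for some target.
\end{proof}

\section{Conclusion}
Fractional covers do not exhaust the information in a dependency graph, and the gain available from any other method is now known up to lower-order factors. An effective sample size of order $\alpha^2$ occurs, and no larger power of $\alpha$ does.

Two questions remain. The first is whether the subpolynomial factor in \eqref{eq:K} is needed. It arises because small components are split off with a polylogarithmic loss, which compounds across scales. The second is to find a combinatorial parameter that locates each individual graph between $\alpha$ and $\alpha^2$.

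\appendix
\section{Appendix: Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:pot}}
The function $y\mapsto y(1+\lambda-\ln y)$ is increasing and strictly concave on $[0,1]$. It vanishes at $0$ and has infinite slope there, so $x=x^U$ is positive on $U$. By concavity, with $q=x(Y)$,
\begin{equation}\label{eq:psi}
\psi(x\ind_Y)\le q\big(1+\lambda+\ln(m/q)\big)\le2\lambda q+1 .
\end{equation}

(c) The vector $x\ind_{U\setminus N[J]}+\ind_J$ belongs to $\STAB(U)$. Optimality of $x$ and \eqref{eq:psi} give $(1+\lambda)|J|\le2\lambda x(N[J])+1$, which suffices.

(a) Test $\psi$ on a largest independent set, apply (c) to that set, and use \eqref{eq:psi} with $|x|\le\alpha(U)$.

(b) With $x'=x^{U\setminus Y}$,
\[
\psi(x)-\psi(x')=\nabla\psi(x)^\top(x-x')+\sum_{v\in U}\Big(x'(v)\ln\frac{x'(v)}{x(v)}-x'(v)+x(v)\Big).
\]
The first term is nonnegative by optimality. Each summand is nonnegative, and it equals $x(v)$ when $v\in Y$.

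(d) Let $J,J'$ be independent sets with marginals $x^U$ and $x^Y$, drawn independently of each other. The independent set $J\cup(J'\setminus N[J])$ has marginals at least $x^U+(1-\varepsilon)x^Y$. Conclude by monotonicity and concavity.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hall}}
Let $t=\sum_jt_j$. It suffices to treat $1\le t\le2^{29}\alpha(T)$. Indeed, the left side of the claim is at most $\alpha(T)$, so this case shows that $t=2^{29}\alpha(T)$ is impossible, and hence that $\sum_js_j<2^{29}\alpha(T)$.

Put $w=\sum_jt_j\pi_j$, $w_{-j}=w-t_j\pi_j$, $Z=\{Mw\ge1\}$ and $x'=x\ind_{T\setminus Z}$. Suppose that the claim fails, that is,
\begin{equation}\label{eq:fail}
x(Z)+w^\top Mx'<c_0t .
\end{equation}
Let $y_j=(t_j/s_j)x^{U_j}$. Then $y_j\in\STAB(T)$ and $t_j/2\le|y_j|\le t_j$. Give index $j$ probability $t_j/t$.

By hypothesis the mean of $\pi_j^\top Mw_{-j}$ is at most $2$, and by \eqref{eq:fail} the mean of $\pi_j^\top Mx'$ is at most $c_0$. With probability at least $3/4$, therefore, $\pi_j^\top Mw_{-j}\le16$ and $\pi_j^\top Mx'\le8c_0$. For such $j$, let $y'_j$ be the restriction of $y_j$ to
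\[
\{Mw_{-j}<2^{11}\}\cap\{Mx'<2^{10}c_0\}.
\]
Two applications of Lemma~\ref{lem:read}(a) give $|y_j'|\ge|y_j|/2$. For the other $j$, put $y'_j=0$.

Write $y'_{-j}=\sum_{i\ne j}y'_i$. By symmetry of $M$,
\[
\sum_jt_j\pi_j^\top My'_{-j}=\sum_i(y'_i)^\top Mw_{-i}\le2^{11}t.
\]
So $\pi_j^\top My'_{-j}\le2^{13}$ with probability at least $3/4$. If $j$ meets all three conditions, let $y''_j$ be the restriction of $y'_j$ to $\{My'_{-j}<2^{20}\}$. A third application of Lemma~\ref{lem:read}(a) gives $|y''_j|\ge|y_j|/4$. For the other $j$, put $y''_j=0$. Then $Y:=\sum_j|y''_j|\ge t/16$.

Draw independent sets $J_j$ with marginals $2^{-20}y''_j$, independently for different $j$. The expected sum of their sizes is $2^{-20}Y$. The expected number of equal or adjacent pairs taken from different $J_j$ is at most $2^{-21}Y$. Delete one member of each such pair. For some outcome this leaves an independent set $J$ with $|J|\ge2^{-25}t$, on which $Mx'\le1/4$. By Lemma~\ref{lem:pot}(c),
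\[
|J|/2\le x(N[J])\le x(Z)+|J|/4 .
\]
Thus $x(Z)\ge2^{-27}t$, contradicting \eqref{eq:fail}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:design}}
Consistency of marginals is a boundary equation, which we solve in an auxiliary chain complex. In that complex a token may hold two vertices at once and then be \emph{frozen} as their difference. A difference has total mass zero, so a frozen token imposes no further constraint, and later choices are free to depend on it.

Let $\mu=8hx/c_0$, and let integrals and inner products refer to $\mu$. For $Z\subseteq T$ and a set $B$ of tokens, put
\[
r_Z(B)=\int_{T\setminus Z}\min\Big\{1,\sum_{i\in B}M\pi_i\Big\}\,d\mu .
\]
This is submodular in $B$, and its increments decrease as $Z$ grows. Admissibility of $I$ says that $r_\emptyset(B)\ge8|B|$ for all $B\subseteq I$.

\paragraph{Marks.}
Each token has two slots. A \emph{mark} consists of a slot of a token $i$, a vertex $u\in\supp\pi_i$, and a function $\varphi:T\to[0,1]$ supported on $N[u]$. We require that either $\int\varphi\,d\mu=1$, or $\varphi=0$, in which case the mark is \emph{idle}. A set of marks is \emph{sparse} if it can be ordered so that each $\varphi$ has inner product at most $5h$ with the sum of its predecessors. Subsets of sparse sets are sparse.

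A \emph{frozen configuration} $F$ is a set of $|F|$ tokens with a mark in each of their two slots. Let $Z(F)$ be the set where the functions of these marks sum to at least $1$. Then $\mu(Z(F))\le2|F|$. For admissible $I$, let $\Cl(F,I)$ be the largest maximizer, over $B\subseteq I$, of the supermodular function
\[
d_F(B)=4|B|-r_{Z(F)}(B).
\]
It has three properties.
\begin{itemize}
\item[(C1)] $|\Cl(F,I)|\le|F|/2$. Indeed, $B=\Cl(F,I)$ satisfies $0\le d_F(B)\le4|B|-8|B|+2|F|$.
\item[(C2)] $\Cl(F,I)$ increases with $F$ and $I$. Let $B=\Cl(F,I)$ and $B'=\Cl(F',I')$, where $F\subseteq F'$ and $I\subseteq I'$. Then
\[
d_{F'}(B\cup B')-d_{F'}(B')\ge d_{F'}(B)-d_{F'}(B\cap B')\ge d_F(B)-d_F(B\cap B')\ge0,
\]
so $B\subseteq B'$.
\item[(C3)] If $B\subseteq I\setminus\Cl(F,I)$, then $r_{Z(F)}(B)\ge4|B|$. Indeed, $d_F(B)\le d_F(B\cup\Cl(F,I))-d_F(\Cl(F,I))\le0$.
\end{itemize}

\paragraph{Targets.}
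Fix $I$ and a configuration $F$ on some of its tokens. We choose a \emph{target} mark for each slot of each unfrozen token of $I$, as follows.

By (C3) and the max-flow min-cut theorem, there are functions $0\le f_i\le M\pi_i$, for $i\in I\setminus\Cl(F,I)$, which vanish on $Z(F)$ and satisfy $\int f_i\,d\mu=4$ and $\sum_if_i\le1$. Put $f_{i,u}=\ind_{N[u]}f_i/M\pi_i$, with $0/0=0$, and $q_{i,u}=\int f_{i,u}\,d\mu$. Then $\sum_u\pi_i(u)f_{i,u}=f_i$. So the vertices with $q_{i,u}\ge1$ satisfy $\sum_u\pi_i(u)q_{i,u}\ge3$.

Independently for each $i$, choose one of these vertices with probability proportional to $\pi_i(u)q_{i,u}$, and set $\varphi_i=f_{i,u}/q_{i,u}$. Then $0\le\varphi_i\le1$ and $\E\varphi_i\le f_i/3$. Hence $\E\,2^{\sum_i\varphi_i(b)}\le e^{1/3}$ for each $b$. Since $m2^{-h}e^{1/3}<1$, some outcome has $\sum_i\varphi_i\le h$ everywhere.

Use this vertex and function in both slots of $i$. Give idle targets to the unfrozen tokens of $\Cl(F,I)$. The functions of all the targets vanish on $Z(F)$ and sum to at most $2h$.

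\paragraph{The complex.}
For one token, take the following generators: $1$ in degree $0$; each mark $a$ in degree $1$; and, for marks $a,b$ in the first and second slots, $t_{ab}$ in degree $1$ and $e_{ab}$ in degree $2$. Set
\[
\partial a=1,\qquad\partial t_{ab}=0,\qquad\partial e_{ab}=b-a-t_{ab}.
\]
Form the tensor product over all tokens, in a fixed order and with the usual signs. A basis element is a pair $(F,\sigma)$. The frozen configuration $F$ records the factors $t_{ab}$, and $\sigma$ is the set of marks in the factors $a$ and $e_{ab}$. Its degree is $|F|+|\sigma|$.

For admissible $I$, let $\mathsf C_I$ be the span of the pairs $(F,\sigma)$ such that all their tokens lie in $I$, all their marks together form a sparse set, and every idle mark belongs to a token of $\Cl(F,I)$.

Write $\partial=\partial_0+\partial_1$, where $\partial_0$ deletes a mark from $\sigma$ and $\partial_1$ freezes a token that has both of its marks in $\sigma$. By (C2), both maps preserve $\mathsf C_I$, and $\mathsf C_J\subseteq\mathsf C_I$ for $J\subseteq I$. For fixed $F$, moving the frozen factors to the right identifies $\partial_0$ with the augmented simplicial boundary on the sets $\sigma$.

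\paragraph{Contracting $\partial_0$.}
Fix $I$ and $F$, and let $n=|I|-|F|\ge1$. There are $2n$ targets. Call a target \emph{compatible} with $\sigma$ if $\sigma$ does not use its slot and its function has inner product at most $2h$ with the sum of the functions of $\sigma$.

These inner products sum to at most $2h|\sigma|$ over all targets. So at most $2|\sigma|$ targets are incompatible. For $|\sigma|\le n-1$ we may thus choose a compatible target $v(\sigma)$, and it is compatible with all subsets of $\sigma$. For $(F,\sigma)\in\mathsf C_I$ with $|\sigma|\le n-1$, define recursively
\[
s(\sigma)=v(\sigma)*\big(\sigma-s(\partial_0\sigma)\big),
\]
where $*$ is the oriented cone, which is zero on simplices already containing its apex.

By induction, each simplex of $s(\sigma)$ consists of some $\sigma'\subseteq\sigma$ together with targets compatible with $\sigma'$. Such a simplex, paired with $F$, lies in $\mathsf C_I$. To see this, place the added targets last in the order. Each has inner product at most $1$ with the marks of $F$, at most $2h$ with those of $\sigma'$, and at most $2h$ with the other targets.

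Also by induction, $\sigma-s(\partial_0\sigma)$ is a $\partial_0$-cycle. The cone formula therefore gives
\[
\partial_0s+s\partial_0=\mathrm{id}\quad\text{on }\mathsf C_I\text{ in degrees at most }|I|-1 .
\]
The map $s$ preserves $F$, and $\|s(\sigma)\|_1\le(|\sigma|+1)!\le|I|!$.

\paragraph{Filling cycles.}
Let $y\in\mathsf C_I$ be a $\partial$-cycle of degree $|I|-1$, and let $\Theta=-(s\partial_1+\partial_1s)$. Then $y-\partial sy=\Theta y$, which is again a cycle. Each application of $\Theta$ freezes one more token, so $\Theta^{|I|}y=0$. Consequently
\begin{equation}\label{eq:fill}
y=\partial\sum_{k\ge0}s\Theta^ky .
\end{equation}

Put $z_\emptyset=1$. For admissible $I=\{i_1<\dots<i_N\}$, define inductively $z_I\in\mathsf C_I$, of degree $N$, by using \eqref{eq:fill} to solve
\begin{equation}\label{eq:chain}
\partial z_I=\sum_{k=1}^N(-1)^{k-1}z_{I\setminus\{i_k\}}.
\end{equation}
The right side is a cycle, by the same equation for smaller sets.

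To bound $z_I$, let $\omega=4N\cdot N!$ and use the $\ell_1$ norm in which $(F,\sigma)$ has weight $\omega^{-|F|}$. For every $J\subseteq I$, the maps $s$ and $\partial_1$ of $\mathsf C_J$ have norms at most $N!$ and $N/\omega$. So $\Theta$ has norm at most $1/2$, and filling multiplies the norm by at most $2\,N!$. Hence $z_I$ has weighted norm at most $(2N\cdot N!)^N$, and $\|z_I\|_1\le\omega^{2N}$.

\paragraph{The measures.}
For one token, consider the complex with $1$ in degree $0$, the point masses $\delta_u$ in degree $1$, and $\partial\delta_u=1$. Writing $u_a$ for the vertex of a mark $a$, the assignment
\[
1\mapsto1,\qquad a\mapsto\delta_{u_a},\qquad t_{ab}\mapsto\delta_{u_b}-\delta_{u_a},\qquad e_{ab}\mapsto0
\]
is a chain map. Let $\gamma_I$ be the image of $z_I$ under the tensor product of these maps. It has degree $|I|$ and involves only tokens of $I$, so it is a signed measure on $\prod_{i\in I}\supp\pi_i$.

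The image of \eqref{eq:chain} says that summing $\gamma_I$ over coordinate $i$ gives $\gamma_{I\setminus\{i\}}$. This proves (a). Also $\|\gamma_I\|_1\le2^N\omega^{2N}$, which proves (c).

A tuple with nonzero weight comes from a sparse set of marks, one for each token. By (C1), the number $k$ of these marks that are not idle is at least $|I|/2$. The sum $\Phi$ of their functions has $\int\Phi\,d\mu=k$ and, by sparsity, $\int\Phi^2d\mu\le(1+10h)k$. It is supported on the neighborhood of the tuple. By the Cauchy--Schwarz inequality, that neighborhood has $\mu$-measure at least $k/(1+10h)$. This proves (b).\hfill$\square$

\end{document}
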